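# A Short Proof of Xu's Theorem on Best Approximation from a Polyhedron

Claude

*Autonomous unpublished manuscript*

Let $K$ be a nonempty intersection of finitely many closed half-spaces of a real Hilbert space. Xu proved that his successive approximate sequence, started at any point of $K$, is uniquely determined and reaches the best approximation from $K$ to a given exterior point. He also bounded the number of steps and showed that the errors decrease and admit computable bounds. We give a short proof of the whole theorem, quoting only the projection theorem. It rests on two observations: each step of the iteration aims at the best approximation from the half-spaces active at the current point, and each such step is the projection onto a ball containing the solution.

## 1. INTRODUCTION

Consider the problem of finding the point $P_K(x)$ of a nonempty polyhedron $K$ in a real Hilbert space that is nearest to a given $x\notin K$. The cyclic algorithm of Dykstra [1] and Boyle and Dykstra [2] converges to $P_K(x)$, and Deutsch and Hundal [3] showed that it does so at a geometric rate. Xu [4] proposed a method that stays in $K$, ends at $P_K(x)$ after finitely many steps, and supplies error bounds along the way. His proof [4, pp. 419–432] has seven lemmas. It uses Gram determinants, the bipolar theorem, auxiliary half-spaces, and an analysis of the ways in which the algorithm can stop. We know of no other proof of the complete theorem.

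The closest later work we know is that of Langlois, Onwunta, and Darbon [5, Algorithm 1 and Sect. 4.3]. They derive an iteration for projection onto a polyhedron in Euclidean space from a differential inclusion, using Moreau's decomposition and Carathéodory's theorem, and prove that it terminates because no active set recurs. Formula (3.3) below shows that their iteration coincides with Xu's after his initial step. Their result thus gives another route to termination. To obtain Xu's theorem from it, one would still need this identification, the error estimates, and Xu's count of the steps.

This paper proves all parts of the theorem from two short lemmas, both proved here. There are three simplifications.

1. Although Xu's definition allows a choice at each step, the point aimed at is always the best approximation from the active half-spaces. Uniqueness is then immediate, and finiteness follows from an inclusion between two sets.
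2. We take a longest sequence instead of following the algorithm, which removes the case analysis.
3. Each step is the projection onto a ball containing the solution. This replaces the computation with two auxiliary projections in [4, pp. 429–431] and gives a stronger inequality.

The remaining ingredients are known. The computation in our Lemma 1 occurs in [4, Lemma 4], and the final deductions of (2.3), (2.5), and (2.6) are essentially Xu's. Lemma 2 is Carathéodory's reduction followed by the nearest-point argument familiar from proofs of Farkas' lemma (see Dax [6]); the same construction is used in [5, Sect. 2.4]. Increasing lower bounds for the distance appear in [4], and they are the usual reason for the termination of dual methods such as that of Goldfarb and Idnani [7].

## 2. MAIN RESULTS

We keep the notation of [4]. Fix vectors $f_1,\dots,f_r$ in a real Hilbert space $X$ and real numbers $c_1,\dots,c_r$. For $I\subset\{1,\dots,r\}$ put

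$$H(I):=\{y\in X\mid \langle y,f_i\rangle=c_i,\ i\in I\},\qquad K(I):=\{y\in X\mid \langle y,f_i\rangle\leqslant c_i,\ i\in I\},$$

so that $H(\varnothing)=K(\varnothing)=X$. The polyhedron is $K:=K(\{1,\dots,r\})$, and the point to be approximated is taken as the origin $O$. Throughout, $K\neq\varnothing$ and $O\notin K$. The further conventions of [4] (unit normals, distinct hyperplanes, $r\geqslant2$) will not be needed.

Let $X_n$ be the span of $f_1,\dots,f_r$, let $n$ be its dimension, and let $[xy]$ be the closed segment from $x$ to $y$. Put $P_I:=P_{H(I)}(O)$ whenever $H(I)\ne\varnothing$. The set of indices *active* at $x\in K$ is

$$I(x):=\{i\mid\langle x,f_i\rangle=c_i\}.$$

The family $T(x)$ consists of the sets $I\subset I(x)$ such that $0<|I|<n$, the vectors $f_i$ $(i\in I)$ are linearly independent, and

$$O\neq P_I=\sum_{i\in I}\alpha_if_i\qquad\text{with all }\alpha_i\leqslant0.$$

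**DEFINITION** (Xu [4]). Let $x_0\in K$ and $x_0':=P_{X_n}(x_0)$. A *successive approximate sequence* starting at $x_0$ is a sequence $x_0,\dots,x_k$ in $K$, $k\geqslant1$, such that $x_1=P_{K\cap[x_0'O]}(O)$ and, for $1\leqslant j<k$,

$$x_{j+1}=P_{K\cap[x_jP_{I_j}]}(P_{I_j})\neq x_j\qquad\text{for some }I_j\in T(x_j). \tag{2.1}$$

Since $x_0-x_0'$ is orthogonal to every $f_i$, we have $x_0'\in K$. So $x_1$ is well defined, and there is always such a sequence with $k=1$.

**THEOREM** (Xu [4]). *Every $x_0\in K$ starts a successive approximate sequence $x_0,\dots,x_k$ with the following properties.*

(i) $x_k=P_K(O)$.

(ii) *If $x_0,x_1',\dots,x'_{k'}$ is a successive approximate sequence, then $k'\leqslant k$ and $x_j'=x_j$ for $1\leqslant j\leqslant k'$.*

(iii) *For any choice of the sets $I_j$ in* (2.1),

$$\|x_1\|\leqslant\|x_0\|,\qquad \|x_{j+1}\|<\|x_j\|,\qquad 1\leqslant j<k, \tag{2.2}$$

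$$0<\|x_{j+1}\|-\|P_K(O)\|<\|x_{j+1}\|-\|P_{I_j}\|,\qquad 1\leqslant j<k-1, \tag{2.3}$$

$$\|x_{j+1}-P_K(O)\|<\|x_j-P_K(O)\|,\qquad 1\leqslant j<k, \tag{2.4}$$

$$\|x_{j+1}-P_K(O)\|<\big(\|x_{j+1}\|^2-\|P_{I_j}\|^2\big)^{1/2},\qquad 1\leqslant j<k-1. \tag{2.5}$$

(iv) *If $I_+:=\{i\mid c_i\geqslant0\}$ and $r_+:=|I_+|$, then, with $\binom{r_+}{s}=0$ for $s>r_+$,*

$$k\leqslant1+\sum_{s=1}^{n-1}\left[\binom rs-\binom{r_+}s\right]. \tag{2.6}$$

Xu computes the sequence by the following procedure, stated here in condensed form.

**ALGORITHM** (Xu [4]). **Step 0.** Compute $x_1$, put $d_1=0$, and go to Step 1.

**Step $j$.** Put $T_j=T(x_j)\setminus\bigcup_{l<j}T_l$. Search for an $I\in T_j$ with $\|P_I\|>d_j$ such that $y:=P_{K\cap[x_jP_I]}(P_I)$ equals $P_I$ or differs from $x_j$. Stop if the search fails or if $y=P_I=x_j$. Otherwise put $x_{j+1}=y$. Then stop if $y=P_I$; if not, put $d_{j+1}=\|P_I\|$ and go to Step $j+1$.

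**COROLLARY** (Xu [4]). *The Algorithm produces exactly the sequence of the Theorem.*

## 3. PROOF OF MAIN RESULTS

The one result we quote is the projection theorem (see, e.g., [8, Chaps. 3 and 4]). If $C\subset X$ is nonempty, closed, and convex, then each $u\in X$ has a unique nearest point $P_C(u)$ in $C$, and

$$\|u-y\|^2\geqslant\|u-P_C(u)\|^2+\|P_C(u)-y\|^2,\qquad y\in C, \tag{3.1}$$

with equality when $C$ is a linear variety.

For $x\in K$ and $p\neq x$, the point $P_{K\cap[xp]}(p)$ is the last point of $K$ on the way from $x$ to $p$. A sufficiently short move from $x$ toward $p$ respects every inactive constraint, and it respects an active one exactly when $p$ does. Hence

$$P_{K\cap[xp]}(p)\neq x\iff p\in K(I(x)). \tag{3.2}$$

**LEMMA 1.** *If $p=\sum_{i\in I}\alpha_if_i$ lies in $H(I)$ and all $\alpha_i\leqslant0$, then $p=P_I=P_{K(I)}(O)$.*

*Proof.* We have $p\in H(I)\subset K(I)$. Every $y\in K(I)$ satisfies $\langle y-p,p\rangle=\sum_{i\in I}\alpha_i(\langle y,f_i\rangle-c_i)\geqslant0$, and so $\|y\|\geqslant\|p\|$. ∎

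**LEMMA 2.** *For each $x\in K$ there is a set $I\subset I(x)$, possibly empty, such that the $f_i$ $(i\in I)$ are linearly independent and*

$$P_{K(I(x))}(O)=P_I=\sum_{i\in I}\alpha_if_i\qquad\text{with all }\alpha_i<0.$$

*Proof.* Let $C:=\{\sum_{i\in I(x)}\alpha_if_i\mid\alpha_i\leqslant0\}$. A representation of a point of $C$ with the fewest nonzero terms uses independent vectors. Indeed, given a linear relation $\sum\beta_if_i=O$ among those vectors, with some $\beta_i>0$, we could replace $\alpha_i$ by $\alpha_i+t\beta_i$ and increase $t$ from $0$ until a coefficient first vanishes. Thus the convex set $C$ is a finite union of cones with independent generators, and is therefore closed.

Write $p:=P_C(x)=\sum_{i\in I}\alpha_if_i$ with $I\subset I(x)$, independent $f_i$, and $\alpha_i<0$. For $i\in I(x)$, the point $p-tf_i$ lies in $C$ for all $t\geqslant0$, and also for small $t<0$ if $i\in I$. None of these points is nearer to $x$ than $p$ is, so

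$$c_i-\langle p,f_i\rangle=\langle x-p,f_i\rangle\geqslant0,\qquad i\in I(x),$$

with equality for $i\in I$. Hence $p\in H(I)$ and $p\in K(I(x))\subset K(I)$, and Lemma 1 gives the assertion. ∎

*Proof of the Theorem.* Consider first an arbitrary successive approximate sequence $x_0,\dots,x_k$. By construction $x_1,\dots,x_k\in X_n$. Put

$$z:=P_K(O),\qquad p_j:=P_{K(I(x_j))}(O),\quad 1\leqslant j\leqslant k.$$

For $j<k$, (2.1) and (3.2) give $P_{I_j}\in K(I(x_j))\subset K(I_j)$. By Lemma 1, $P_{I_j}$ has least norm in the larger of these sets. Therefore

$$P_{I_j}=P_{K(I_j)}(O)=p_j,\qquad 1\leqslant j<k. \tag{3.3}$$

We claim that

$$0<\|p_1\|<\cdots<\|p_{k-1}\|\leqslant\|p_k\|\leqslant\|z\|, \tag{3.4}$$

to be read as $0<\|p_1\|\leqslant\|z\|$ if $k=1$. The last inequality holds because $K\subset K(I(x_k))$. The first holds because $x_1\ne O$ is the last point of $K$ on $[x_0'O]$, so that $O\notin K(I(x_1))$ by (3.2). For $1\leqslant j<k$ we have $x_{j+1}\in[x_jp_j]\subset H(I_j)$, whence

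$$p_{j+1}\in K(I(x_{j+1}))\subset K(I_j).$$

By (3.3), either $\|p_{j+1}\|>\|p_j\|$ or $p_{j+1}=p_j$. The latter is impossible for $j<k-1$, since $x_{j+2}$ would then lie on $[x_jp_j]$ beyond its last point in $K$. This proves (3.4).

(i) By (3.3) and (3.4) the sets $I_1,\dots,I_{k-1}$ are distinct, so $k$ is bounded. From now on let $x_0,\dots,x_k$ be a *longest* successive approximate sequence starting at $x_0$. Lemma 2 at $x_k$ gives a set $I$ with $P_I=p_k\neq O$; in particular $I\neq\varnothing$. Suppose $x_k\neq p_k$. Then $x_k-p_k$ is a nonzero vector of $X_n$ orthogonal to the independent vectors $f_i$ $(i\in I)$, so $|I|<n$. Thus $I\in T(x_k)$, and by (3.2) the sequence can be prolonged, a contradiction. Hence $x_k=p_k$. Since $x_k\in K$ and $\|p_k\|\leqslant\|z\|$, it follows that $x_k=z$.

(ii) The point $x_1$ is determined by $x_0$, and by (3.3) each later point is determined by its predecessor. The choice of $k$ gives $k'\leqslant k$.

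(iii) Clearly $\|x_1\|\leqslant\|x_0'\|\leqslant\|x_0\|$. For $1\leqslant j<k$, the equality case of (3.1) gives

$$\|y\|^2=\|p_j\|^2+\|y-p_j\|^2,\qquad y\in H(I_j). \tag{3.5}$$

Both $x_j$ and $x_{j+1}$ lie in $H(I_j)$, and $x_{j+1}$ is strictly nearer to $p_j$. This proves (2.2).

For $j<k-1$, (3.4), (2.2), and (i) give $\|p_j\|<\|z\|<\|x_{j+1}\|$, which is (2.3). Then (2.5) follows, because $\|x_{j+1}-z\|^2\leqslant\|x_{j+1}\|^2-\|z\|^2$ by (3.1) with $C=K$ and $u=O$.

For (2.4), let $1\leqslant j<k$ and let $B$ be the closed ball with center $p_j$ and radius $\|x_{j+1}-p_j\|\geqslant 0$. Since $x_{j+1}\in[x_jp_j]$, we have $x_{j+1}=P_B(x_j)$. Moreover $z\in B$, because (3.1) with $C=K(I_j)$ and $u=O$, together with (3.5), gives

$$\|z-p_j\|^2\leqslant\|z\|^2-\|p_j\|^2\leqslant\|x_{j+1}\|^2-\|p_j\|^2=\|x_{j+1}-p_j\|^2.$$

Now (3.1) with $C=B$ and $u=x_j$ yields

$$\|x_{j+1}-z\|^2\leqslant\|x_j-z\|^2-\|x_j-x_{j+1}\|^2, \tag{3.6}$$

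which implies (2.4) since $x_{j+1}\ne x_j$.

(iv) No $I_j$ is contained in $I_+$, for otherwise $O\in K(I_j)$ and (3.3) would give $P_{I_j}=O$. So $I_1,\dots,I_{k-1}$ are distinct subsets of $\{1,\dots,r\}$, of sizes between $1$ and $n-1$, that are not subsets of $I_+$. Counting such sets gives (2.6). ∎

*Proof of the Corollary.* Every move after Step 0 has the form (2.1). By (ii), the Algorithm therefore produces an initial part of $x_0,\dots,x_k$. If it stops because $y=P_I$, then $P_I\in K\subset K(I)$, so its last point is $z$ by Lemma 1. By (2.2) it has then produced the whole sequence.

It remains to see that the search cannot fail at a Step $j<k$. We check that the set $I_j$ of the Theorem qualifies. It gives $y=x_{j+1}\ne x_j$. By (3.3), $d_j$ is $0$ or $\|p_{j-1}\|$, so $\|P_{I_j}\|>d_j$ by (3.4). Finally, $I_j\in T_l$ with $l<j$ would imply $p_l\in K(I(x_l))\subset K(I_j)$, hence $\|p_j\|\leqslant\|p_l\|$, contrary to (3.4). So $I_j\in T_j$. ∎
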